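\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}{Hypothesis}
\newtheorem{prob}{Problem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE \bf Permanent Leaders and Leading Committees\\ in a Collective Migration Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the collective migration model, $N$ agents divide their effort between tracking a target velocity and aligning with the group. We bound the total tracking effort by an integer $M<N$. With the alignment strength fixed at $a=1$, Piccoli, Pouradier Duteil and Scharf found it optimal to control the agents furthest from the target. We show that a slightly stronger alignment can reverse this rule. For $M=1$ and initial errors with nonnegative pairwise scalar products, it suffices to replace the factor $1/N$ in the model by $1/(N-1)$: the infinite-horizon integral cost is then minimized by letting the \emph{closest} agent lead forever. Between the two models lies a cascade of transitions. For large groups with collinear initial errors of the same orientation, and away from explicit thresholds, every optimal control becomes constant after a finite time and is shared equally by exactly $k$ agents. We compute $k$, which runs through $M,M+1,M+2,\dots$ as $a$ decreases across a window of width about $2M^2/N^2$. For such initial errors, any $N$ and any $1<a<N/M$, we also prove that minimizing the final cost requires controlling the $M$ closest agents, except during a terminal period of bounded length.
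\end{abstract}

\section*{Introduction}

A few informed individuals can guide a large group on the move \cite{Couzin}. Since information about the route has a price, one may ask how many individuals should acquire it, and which ones. The separation of a population into leaders and followers has been explained through selection and self-interest in noisy environments, see \cite{Guttal,Mann,Pais}. In control theory, related questions arise in the online choice of a leader \cite{Franchi} and in optimal switching between consensus protocols \cite{Ron}. For the alignment model of Cucker and Smale \cite{CS}, a sparse feedback acting on the agent furthest from the mean velocity enforces consensus \cite{Caponigro}.

Piccoli, Pouradier Duteil and Scharf \cite{PPS} posed the question as an optimal control problem (see also the survey \cite{Aydogdu}). For a constant interaction strength $a$, the velocities $v_i\in\mathbb{R}^d$ in their model satisfy
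\begin{equation}\label{model}
\dot v_i=\alpha_i(V-v_i)+(1-\alpha_i)\frac aN\sum_{j=1}^N(v_j-v_i),\qquad i\in\{1,\dots,N\}.
\end{equation}
Here $V$ is the target velocity, and the controls obey $\alpha_i\in[0,1]$ and $\sum_i\alpha_i\le M$. The cost is the final value or the time integral of $\mathbb{V}=\frac1N\sum_i|v_i-V|^2$. The analysis of \cite{PPS} is carried out for $a=1$. For $M=1$ it shows that the integral cost is minimized, on any horizon, by acting on the agents whose error along the mean error is largest. These are joined by the others one after another, until the whole group shares the control equally.

The choice $a=1$ is not a normalization. The model contains two rates, one for tracking and one for alignment, and a change of time fixes only one of them. We therefore ask: \emph{who should lead, and how many leaders should there be, when alignment is faster than tracking?} For $a=1$, the motion of the mean velocity does not depend on who is controlled. For $a>1$, an agent near the target moves the mean more than a distant one, and this competes with the direct benefit of correcting a large error. We know of no earlier determination of optimal controls for these costs when $a>1$.

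We take $M<N$ to be an integer, and call the initial data \emph{one-sided} if the errors $v_i-V$ are nonnegative multiples of one vector, not all zero. This includes a flock in consensus at a wrong velocity. For one-sided data and $1<a<N/M$, we first prove that every control minimizing the final cost acts only on the $M$ initially closest agents, up to a terminal period whose length is bounded independently of the horizon and of the data.

We then turn to the integral cost on an infinite horizon. For one-sided data, $a\ge N/(N-M)$ and $a(M-1)<N$, it is optimal to make the $M$ closest agents permanent leaders, and the optimal cost is explicit. The bound $N/(N-M)$ is sharp when $N\ge M+2$. For $M=1$, the value $a=N/(N-1)$ means that each agent aligns with the average of the \emph{other} agents, which is the convention of \cite{Pais}. At this value the result holds in any dimension, provided the initial errors have nonnegative scalar products.

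Our main result describes the passage from these $M$ leaders to the $N$ leaders of \cite{PPS}. It is governed by the numbers
\begin{equation}\label{zeta}
\zeta=\frac a{a-1}-\frac NM,\qquad\qquad \zeta_l=2-\frac Ml-\frac M{l+1}\quad(l\ge M).
\end{equation}
Suppose that $\zeta\ge0$ stays at a fixed distance from the thresholds $\zeta_l$, that $N$ is large, and that the data are one-sided. Then, after a finite time, every optimal control is shared equally by a fixed \emph{committee} of $k$ agents. If $\zeta<2$, then $k$ is the least $l$ with $\zeta<\zeta_l$. If $\zeta>2$, then $k=N$. For $M=1$, where $a=1+1/(N-1+\zeta)$, this reads:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$\zeta$ & $[0,\frac12[$ & $]\frac12,\frac76[$ & $]\frac76,\frac{17}{12}[$ & $]\frac{17}{12},\frac{31}{20}[$ & $\cdots$ & $]2,\infty[$\\ \hline
Number of leaders & $1$ & $2$ & $3$ & $4$ & $\cdots$ & $N$\\ \hline
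\end{tabular}
\end{center}
For $\zeta<2$ we obtain the same number of leaders in any dimension, as long as no initial error is longer than the sum of all the initial errors.

Besides Pontryagin's principle, the proofs use several known ideas. Reordering the agents and comparing their covectors in pairs come from \cite{PPS}. We isolate a static problem by subtracting total derivatives, as in the theory of most rapid approach paths \cite{Spence}. We then show that optimal trajectories visit, and stay near, its solution, as in turnpike theory with a small discount \cite{Scheinkman}. The static problem turns out to be the one behind Bollob\'as's inequality between the numbers of edges and triangles of a graph \cite{Bollobas}. A preference for the least affected unit is also known in the control of epidemics in two regions \cite{Rowthorn}.

Section \ref{Sec:gen} contains the basic identities, and Section \ref{Sec:final} treats the final cost. The integral cost is studied in Section \ref{Sec:strong} for $a\ge N/(N-M)$ and in Section \ref{Sec:cascade} for smaller $a$. One technical lemma is proved in the Appendix.

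\section{Cost functions and preliminary observations}\label{Sec:gen}

\subsection{The dynamics}

Throughout, $V=0$, $a>1$, and $1\le M<N$ are integers. Controls are measurable functions with values in $\{\alpha\in[0,1]^N:\|\alpha\|_1\le M\}$. We write $\one_L$ for the indicator vector of a set $L$ of agents, $\|v\|_\infty=\max_i|v_i|$, and
\[
b=a-1,\qquad \mu=\frac MN,\qquad r=a\mu,\qquad \beta_i=1-\alpha_i,\qquad \bar v=\frac1N\sum_iv_i,\qquad g_i=a\bar v-bv_i.
\]
System \eqref{model} becomes
\begin{equation}\label{dyn}
\dot v_i=a(\bar v-v_i)-\alpha_ig_i=-v_i+\beta_ig_i=-(1+b\beta_i)v_i+a\beta_i\bar v,\qquad\quad \dot{\bar v}=-\frac1N\sum_i\alpha_ig_i.
\end{equation}
For a given control this system is linear, with nonnegative off-diagonal coefficients and nonpositive row sums. So for $t\ge s$, each $v_i(t)$ is a combination of the $v_j(s)$ with nonnegative weights of sum at most $1$. In particular $\|v\|_\infty$ is nonincreasing.

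We use three assumptions on the initial data, each weaker than the previous one. The first two are preserved by the dynamics. Collinear data in $\mathbb{R}^d$ stay collinear, and count as the case $d=1$.

\begin{hyp}\label{H1}
$d=1$, $v(0)\neq0$, and $v_i(0)\ge0$ for all $i$.
\end{hyp}
\begin{hyp}\label{H2}
$v(0)\ne0$, and $\ip{v_i(0)}{v_j(0)}\ge0$ for all $i,j$.
\end{hyp}
\begin{hyp}\label{H3}
$0<\|v(0)\|_\infty\le|\sum_iv_i(0)|$.
\end{hyp}

We shall often use the fact that two locally Lipschitz functions of time have the same derivative almost everywhere on the set where they coincide.

\subsection{The two costs}

\begin{prob}\label{P1}
Given $T>0$, minimize $\mathbb{V}(T)$.
\end{prob}
\begin{prob}\label{P2}
Minimize $J(v(0),\alpha)=aN\int_0^\infty\mathbb{V}\,dt=a\int_0^\infty\sum_i|v_i|^2dt$.
\end{prob}

The factor $aN$ only simplifies the formulas. Both problems have solutions. Indeed, the set of controls is weak-$*$ compact, trajectories depend continuously on the control on bounded intervals, and $J$ is lower semicontinuous by Fatou's lemma. The control $\alpha_i\equiv\mu$ gives $\|v(t)\|_\infty\le e^{-\mu t}\|v(0)\|_\infty$, so the minimum of $J$ is finite.

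The next identity explains the parameter $\zeta$ of \eqref{zeta}. Note that $b\zeta=a-b/\mu$, so $\zeta\le0$ if and only if $a\ge N/(N-M)$.

\begin{prop}\label{prop_id}
Define
\[
E(v)=\frac12\sum_i|v_i|^2+\frac N{2\mu}|\bar v|^2,\qquad
\ell(v,\alpha)=\frac a{b\mu}(M-\|\alpha\|_1)|\bar v|^2+\sum_i\alpha_i\ip{v_i}{v_i-\zeta\bar v}.
\]
Whenever $J$ is finite, $J(v(0),\alpha)=E(v(0))+bR(v(0),\alpha)$, where $R(v(0),\alpha)=\int_0^\infty\ell\,dt$.
\end{prop}

\begin{proof}
We have $\nabla_iE=v_i+\bar v/\mu$ and
\begin{equation}\label{Eg}
\ip{v_i+\bar v/\mu}{g_i}=\frac a\mu|\bar v|^2-b\ip{v_i}{v_i-\zeta\bar v}.
\end{equation}
Hence \eqref{dyn} gives $\dot E=-a\sum_i|v_i|^2+b\ell$. If $J$ is finite, then $\ell$ is integrable and the nonincreasing function $\|v\|_\infty$ tends to $0$. It remains to integrate.
\end{proof}

\subsection{Pontryagin's Maximum Principle}\label{Sec:PMP}

Let $\alpha$ minimize $c\int_0^T\sum_i|v_i|^2dt+Q(v(T))$, where $c\ge0$, $Q$ is a quadratic form and the endpoint is free. The covector is the solution of
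\begin{equation}\label{adj}
\dot p_i=(1+b\beta_i)p_i-B-2cv_i,\qquad B=\frac aN\sum_j\beta_jp_j,\qquad p(T)=\nabla Q(v(T)).
\end{equation}
Equivalently, $p(t)$ is the gradient with respect to $v(t)$ of the cost remaining after time $t$, the control being held fixed. The maximum principle \cite{Pont} states that, for almost every $t$, $\alpha(t)$ maximizes $\sum_i\alpha_i\sigma_i$, where $\sigma_i=\ip{p_i}{g_i}$. In particular,
\begin{equation}\label{PMP}
\sigma_i>\sigma_j\quad\Longrightarrow\quad(\alpha_i=1\ \text{ or }\ \alpha_j=0)\quad\Longrightarrow\quad\alpha_i\ge\alpha_j.
\end{equation}
By \eqref{dyn}, $\dot g_i=-(1+b\beta_i)g_i+A$ with $A=a(\bar v+\dot{\bar v})$. Therefore $\dot\sigma_i=\ip A{p_i}-\ip{B+2cv_i}{g_i}$. For a pair of agents $i,j$, we set $X=v_i-v_j$ and $Y=\sigma_i-\sigma_j$. Since $g_i-g_j=-bX$, we obtain
\begin{align}
\dot X&=-(1+b\beta_j)X-(\alpha_i-\alpha_j)g_i,\label{Xdot}\\
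Y&=\ip{p_i-p_j}{g_i}-b\ip{p_j}X,\label{Y}\\
\dot Y&=\ip A{p_i-p_j}+\ip X{bB-2ca\bar v+2cb(v_i+v_j)}.\label{Ydot}
\end{align}

\section{Final cost}\label{Sec:final}

\begin{theorem}[The closest agents lead]\label{th_final}
Assume Hypothesis \ref{H1} and $1<a<N/M$. Let
\[
T>\tau:=\frac{N-M}{a-1}\,\ln\frac N{(1-r)^2}.
\]
Then every optimal control for Problem \ref{P1} equals $\one_L$ almost everywhere on $[0,T-\tau]$, where $L$ is a set of $M$ agents with the smallest values of $v_i(0)$.
\end{theorem}

\begin{proof}
The nondecreasing rearrangement of a trajectory is again a trajectory with the same cost, obtained by permuting the controls in the same way. So we first assume that $v_1\le\dots\le v_N$ at all times, and set $L=\{1,\dots,M\}$. Then $g_1\ge\dots\ge g_N$ and $\bar v>0$.

We begin by bounding the effort withheld from $L$. Define
\[
u=\sum_{i\le M}(1-\alpha_i)\ \ge\ \sum_{j>M}\alpha_j,\qquad\quad S=\sum_{j>M}g_j=N(1-r)\bar v+b\sum_{i\le M}v_i.
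\]
We have $N(1-r)\bar v\le S\le(N-M)\bar v$ and $g_{M+1}\ge S/(N-M)>0$. By \eqref{dyn},
\[
\dot S+rS=(1-r+b)\sum_{i\le M}(1-\alpha_i)g_i-(1-r)\sum_{j>M}\alpha_jg_j\ \ge\ b\,u\,g_{M+1}\ \ge\ \frac{b\,u}{N-M}\,S.
\]
Consequently
\[
\mathbb{V}(T)\ge\bar v(T)^2\ge\frac{S(0)^2e^{-2rT}}{(N-M)^2}\exp\Big(\frac{2b}{N-M}\int_0^Tu\,dt\Big).
\]
The control $\one_L$ gives $\dot S=-rS$, hence a cost at most $N\bar v(T)^2\le S(0)^2e^{-2rT}/(N(1-r)^2)$. By optimality,
\begin{equation}\label{ubound}
\int_0^Tu\,dt<\frac\tau2.
\end{equation}

We now apply Section \ref{Sec:PMP} with $c=0$ and $p(T)=v(T)$. Backwards in time, \eqref{adj} preserves nonnegativity, so $p\ge0$, $B\ge0$ and $p_j(t)\ge e^{-a(T-t)}v_j(T)$. By \eqref{dyn}, $v_i(T)=0$ forces $\alpha_i\equiv1$, which is possible for at most $M$ agents. Thus $p_j>0$ for all $j>M$. Moreover $g_i\le a\bar v$ for all $i$, so $A\ge a(1-r)\bar v>0$.

Let $i\le M<j$. Then $X\le0$, $g_i>0$, and \eqref{Y}, \eqref{Ydot} give
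\[
\dot Y=\frac A{g_i}\,Y+b\Big(\frac{Ap_j}{g_i}+B\Big)X,
\]
where the coefficient of $X$ is positive. Suppose that $Y(t_1)\le0$ for some $t_1\le T-\tau$. Then $Y\le0$ on $[t_1,T]$. Where $Y<0$, we have $\alpha_i\le\alpha_j$ by \eqref{PMP}. Almost everywhere on $\{Y=0\}$ we have $\dot Y=0$, hence $X=0$, hence $\dot X=0$, and so $\alpha_i=\alpha_j$ by \eqref{Xdot}. It follows that $u\ge\max(1-\alpha_i,\alpha_j)\ge\frac12$ on $[t_1,T]$, which contradicts \eqref{ubound}.

So on $[0,T-\tau]$ we have $\sigma_i>\sigma_j$ whenever $i\le M<j$. Since $\sigma_{M+1}>0$, the maximum principle gives $\alpha=\one_L$ there. By \eqref{Xdot}, $v_M<v_{M+1}$ on $]0,T-\tau]$. Hence, in the original labelling, the set of the $M$ closest agents does not change on this interval.
\end{proof}

\begin{remark}
For $a=M=1$ and large $T$, every full-strength control that brings the agents together by time $T$ is optimal \cite{PPS}, including the strategy that acts on the furthest agents. Under the assumptions of Theorem \ref{th_final}, that strategy is never optimal, however close $a$ is to $1$.
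\end{remark}

\section{Integral cost with $a\ge N/(N-M)$}\label{Sec:strong}

We first compute the cost of permanent leaders. Let $\theta=(b-r)/(1+r)=-b\mu\zeta/(1+r)$. For a set $L$ of $M$ agents, let $\bar v_L=\frac1M\sum_{i\in L}v_i$.

\begin{lemma}
The cost $U_L(v)=J(v,\one_L)$ is
\[
U_L(v)=E(v)+\frac b2\sum_{i\in L}|v_i|^2+N\theta\Big(\ip{\bar v_L}{\bar v}+\frac{b\mu}2|\bar v_L|^2\Big).
\]
\end{lemma}

\begin{proof}
Under $\one_L$ we have $\dot v_i=-v_i$ for $i\in L$ and $\dot{\bar v}=-r\bar v+b\mu\bar v_L$, and all velocities decay exponentially. The derivative of $\ip{\bar v_L}{\bar v}+\frac{b\mu}2|\bar v_L|^2$ is $-(1+r)\ip{\bar v_L}{\bar v}$. Since $\ell=\sum_{i\in L}|v_i|^2-M\zeta\ip{\bar v_L}{\bar v}$, the formula follows from Proposition \ref{prop_id}.
\end{proof}

The gradient of $U_L$ is
\[
q_j=v_j+\bar v/\mu+\theta\bar v_L+(\one_L)_j\big(bv_j+\theta\bar v/\mu+\theta b\bar v_L\big).
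\]
Set $s_j=\ip{q_j}{g_j}$. Because $U_L$ is the cost of $\one_L$, along any trajectory we have
\begin{equation}\label{verif}
\dot U_L+a\sum_j|v_j|^2=\sum_j(\one_L-\alpha)_j\,s_j.
\end{equation}
For $i\in L$ and $j\notin L$, identity \eqref{Eg} gives
\begin{equation}\label{sdiff}
s_i-s_j=b\big(|v_j|^2-|v_i|^2\big)+b\ip{v_j-v_i}{\theta\bar v_L-\zeta\bar v}+\ip{bv_i+\theta\bar v/\mu+\theta b\bar v_L}{g_i}.
\end{equation}

\begin{theorem}[Permanent leaders]\label{th_perm}
Assume one of the following:
\begin{itemize}
\item[(i)] Hypothesis \ref{H1} holds, $a\ge N/(N-M)$ and $a(M-1)<N$;
\item[(ii)] Hypothesis \ref{H2} holds, $M=1$ and $a=N/(N-1)$.
\end{itemize}
Let $L_0$ be a set of $M$ agents with the smallest values of $|v_i(0)|$. Then the constant control $\one_{L_0}$ is optimal for Problem \ref{P2}, with cost $U_{L_0}(v(0))$. If there is only one such set, this is the only optimal control.
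\end{theorem}

\begin{proof}
Consider a trajectory of finite cost. At a given time, let $L$ be a set of $M$ closest agents, and let $i\in L$, $j\notin L$. We claim that $s_i>0$ and $s_i\ge s_j$, with strict inequality if $|v_i|<|v_j|$.

In case (i), $\theta\ge0\ge\zeta$. Also $v_i\le N\bar v/(N-M+1)$, so
\[
g_i\ge\frac{N-a(M-1)}{N-M+1}\,\bar v>0.
\]
Thus $s_i=q_ig_i>0$, and the three terms of \eqref{sdiff} are nonnegative. In case (ii), $\theta=\zeta=0$, $g_i=b\sum_{l\ne i}v_l$ and $q_i=av_i+\sum_lv_l$. Thus $\ip{v_i}{g_i}\ge0$ and $s_i\ge b\sum_{l\ne i}|v_l|^2>0$. The claim again follows from \eqref{sdiff}.

The right-hand side of \eqref{verif} is therefore nonnegative for this $L$. When $L$ is the only set of closest agents, it vanishes only for $\alpha=\one_L$.

Define $U(v)=U_L(v)$, with $L$ any set of $M$ closest agents. In case (i), $U$ is a polynomial in the ordered values of the $v_i$. In case (ii), $U=E+\frac b2\min_i|v_i|^2$. So $U$ is well defined and locally Lipschitz, and $\dot U=\dot U_L$ at almost every time at which $L$ is a set of closest agents. Integrating \eqref{verif} gives $J\ge U(v(0))=J(v(0),\one_{L_0})$.

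If $L_0$ is unique, equality forces $\alpha=\one_{L_0}$ until the first time at which $|v_i|=|v_j|$ for some $i\in L_0$, $j\notin L_0$. There is no such time. In case (i), $v_j-v_i$ stays positive by \eqref{Xdot}. In case (ii), $e^t|v_i|$ is constant, while $e^t|v_j|$ is nondecreasing because $\ip{v_j}{g_j}\ge0$.
\end{proof}

\begin{prop}[Sharpness]
If $N\ge M+2$ and $1<a<N/(N-M)$, there is a nonempty open set of data satisfying Hypothesis \ref{H1} for which $\one_{L_0}$ is not optimal.
\end{prop}

\begin{proof}
Here $\theta<0$. Let $L=\{1,\dots,M\}$, $v_1=\dots=v_{M+1}=0$, and $v_j=1$ otherwise. Then \eqref{sdiff} gives $s_1-s_{M+1}=a\theta\bar v^2/\mu<0$. The inequality persists for nearby data with $0<v_1<\dots<v_N$, for which $L_0=L$. By \eqref{verif}, controlling agent $M+1$ in place of agent $1$ for a short initial time gives a cost below $U_L$.
\end{proof}

\section{Integral cost with $1<a\le N/(N-M)$}\label{Sec:cascade}

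In this section $\zeta\ge0$, and optimality refers to Problem \ref{P2}.

\subsection{Stationary committees}

We first observe that committees of all sizes occur in groups of every size.

\begin{prop}
For all integers $M\le k\le N$ there exist $a\in\,]1,N/(N-M)]$ and a datum satisfying Hypothesis \ref{H1} for which a constant control $\frac Mk\one_K$ with $|K|=k$ is optimal.
\end{prop}

\begin{proof}
Let $\gamma=\sqrt{ab/\mu}$ and $z=(a-\gamma)/b$, so that $\zeta+bz^2/a=2z$. For a control of finite cost, \eqref{dyn} gives $\int_0^\infty\sum_i\alpha_i\ip{\bar v}{g_i}dt=\frac N2|\bar v(0)|^2$. Adding $z^2/a$ times this identity to $R$ completes a square:
\begin{equation}\label{square}
R+\frac{Nz^2}{2a}|\bar v(0)|^2=\int_0^\infty\Big(\frac a{b\mu}(M-\|\alpha\|_1)|\bar v|^2+\sum_i\alpha_i|v_i-z\bar v|^2\Big)dt.
\end{equation}
Let $a$ increase from the positive root of $a(a-1)=\mu$ to $N/(N-M)$. Then $z$ stays in $[0,1]$, and $(\gamma,z)$ goes from $(1,1)$ to $(a,0)$. So $1-(1-\mu\gamma)z/\gamma$ goes from $\mu$ to $1$. Choose $a$ for which it equals $M/k$, taking the first endpoint if $k=N$.

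Let $v_i(0)=z$ on $K$, and give any other agents the common value for which $\bar v(0)=1$. Under $\frac Mk\one_K$, at time $0$ we have $\dot{\bar v}=-\mu\gamma$ and $\dot v_i=-\mu\gamma z$ on $K$. Hence $v(t)=e^{-\mu\gamma t}v(0)$, and the nonnegative integrand in \eqref{square} vanishes.
\end{proof}

\begin{remark}
By \eqref{square}, a full-strength control pays only for the distance from its leaders to the point $z\bar v$. This point tends to infinity in the direction of $\bar v$ as $a\to1$, and it is the target when $a=N/(N-M)$. This accounts for the change from the furthest agents to the closest ones.
\end{remark}

\subsection{Covectors in large groups}

Fix $M$ and $\varepsilon\in\,]0,1[$. For the rest of the paper we assume:

\begin{hyp}\label{H4}
$\zeta\ge0$, and $|\zeta-\zeta_l|\ge\varepsilon$ for all $l\ge M$.
\end{hyp}

Since $\zeta_l$ increases to $2$, we also have $|\zeta-2|\ge\varepsilon$. The constants $C$, and those in $O(\cdot)$, depend only on $M$ and $\varepsilon$, and $N$ is large in terms of these two numbers. We write $m=|\bar v|$ and $\delta=(1+\zeta)/N$. The parameter $\zeta$ need not be bounded, but
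\begin{equation}\label{sizes}
b=O(1/N),\qquad b(1+\zeta)=O(1),\qquad \frac ab=\frac1\mu+\zeta,\qquad \frac b\mu=1+b(1-\zeta).
\end{equation}
Let $\Omega=\{v:0<\|v\|_\infty\le2|\bar v|\}$. In $\Omega$ we have
\begin{equation}\label{inOmega}
g_i=\bar v+O(bm),\qquad \dot{\bar v}=-\frac{\|\alpha\|_1}N\big(\bar v+O(m/N)\big).
\end{equation}

\begin{lemma}\label{lem_pert}
Under Hypothesis \ref{H3}, every trajectory enters $\Omega$ in finite time. No trajectory leaves $\Omega$. If $\alpha$ is optimal for the datum $v\in\Omega$, then $J(\cdot,\alpha)$ and $R(\cdot,\alpha)$ are finite quadratic forms, and for all $h\in(\mathbb{R}^d)^N$,
\begin{equation}\label{pert}
|R(v+h,\alpha)-R(v,\alpha)|\le C(1+\zeta)\,[h]\,\big(|\bar v|+[h]\big),\qquad\text{where }[h]=\|h\|_\infty+N|\bar h|.
\end{equation}
\end{lemma}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

Tails of optimal controls are optimal, and we are interested in large times. So from now on we consider an optimal trajectory starting in $\Omega$. For every $T$, its control solves the problem of Section \ref{Sec:PMP} with $c=a$ and $Q=J(\cdot,\alpha(T+\cdot))$. The covector $p(t)$ is the gradient of $J(\cdot,\alpha(t+\cdot))$ at $v(t)$, which does not depend on $T$. Hence the maximum principle and \eqref{PMP}--\eqref{Ydot} hold on $[0,\infty[$.

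\begin{prop}\label{prop_cov}
The functions $\sigma_i$ are bounded in time, and $\|\alpha\|_1=M$ almost everywhere. For a pair $i,j$, let $D=2(1+\zeta)\bar v-3(v_i+v_j)$. Then
\begin{align}
\dot Y&=Y-b\big(\ip XD+O(m^2/N)\big)&&\text{if }\zeta<2,\label{Ya}\\
\dot Y&=\big(1+O(1/N)\big)Y-b\big(D+O(\delta m)\big)X&&\text{if }d=1.\label{Yb}
\end{align}
\end{prop}

\begin{proof}
Apply \eqref{pert} to perturbations of a single agent, for which $[h]=2\|h\|_\infty$. With Proposition \ref{prop_id}, this gives
\begin{equation}\label{p}
p_i=v_i+\bar v/\mu+O\big(b(1+\zeta)m\big).
\end{equation}
So $\sigma_i=m^2(1/\mu+O(1))$ is positive and bounded in time, and the maximum principle gives $\|\alpha\|_1=M$.

Subtracting \eqref{Y} from \eqref{Ydot}, we obtain
\begin{gather}
\dot Y=Y+\ip{A-g_i}{p_i-p_j-X}+b\ip XZ,\label{YZ}\\
Z=\frac{A-g_i}b+p_j+B-\frac{2a^2}b\bar v+2a(v_i+v_j).\notag
\end{gather}
Here $A-g_i=bv_i+a\dot{\bar v}$. By \eqref{sizes}, \eqref{inOmega} and \eqref{p}, the five terms of $Z$ are, up to $O(\delta m)$,
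\[
v_i-\bar v,\qquad v_j+\frac{\bar v}\mu,\qquad\frac a\mu\bar v,\qquad-\Big(\frac{2a}\mu+2\zeta\Big)\bar v,\qquad2(v_i+v_j).
\]
Since $b/\mu=1+O(\delta)$, it follows that $Z=-D+O(\delta m)$.

If $\zeta<2$, then $A-g_i=O(bm)$ and $p_i-p_j-X=O(m/N)$, which gives \eqref{Ya}. If $d=1$, then by \eqref{Y} the middle term of \eqref{YZ} equals
\[
\frac{A-g_i}{g_i}\,\big(Y+(bp_j-g_i)X\big).
\]
The first factor is $O(1/N)$, and $bp_j-g_i=O(b(1+\zeta)m)$ by \eqref{sizes}, \eqref{inOmega} and \eqref{p}. This gives \eqref{Yb}.
\end{proof}

\subsection{Selection of the committee}

Define a running average $w$ of the control by $\dot w=\alpha-w$ and $w_i(0)=\mu$. Then $w\in[0,1]^N$ and $\sum_iw_i=M$. By \eqref{dyn} and \eqref{inOmega}, the difference $e_i=v_i-(1-w_i)\bar v$ satisfies
\begin{equation}\label{edot}
\dot e_i=-e_i+\beta_i(g_i-\bar v)-(1-w_i)\dot{\bar v}=-e_i+O(m/N).
\end{equation}
Since $\dot m/m=O(1/N)$, for all large $t$ we have
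\begin{equation}\label{profile}
v_i=(1-w_i)\bar v+O(m/N).
\end{equation}
We locate $w$ by means of the following inequality. The inequality and its proof are essentially those of \cite{Bollobas}.

\begin{lemma}\label{lem_B}
If $w_i\ge0$ and $\sum_iw_i=M$, then $\sum_iw_i\big(w_i-\frac Ml\big)\big(w_i-\frac M{l+1}\big)\ge0$ for every integer $l\ge1$.
\end{lemma}

\begin{proof}
Take a minimizer with the smallest support. When two of its positive coordinates vary with a fixed sum, the expression is an affine function of their product. The slope is negative, since otherwise merging them would give a minimizer with a smaller support. So the two coordinates are equal. Hence all positive coordinates equal $M/n$ for some integer $n$, and the minimum is $M^3(\frac1n-\frac1l)(\frac1n-\frac1{l+1})\ge0$.
\end{proof}

\begin{prop}\label{prop_turn}
Let $\zeta<2$, $k=\min\{l\ge M:\zeta<\zeta_l\}$ and $\nu=M/k$. There is a set $K$ of $k$ agents such that $\|w(t)-\nu\one_K\|_1\le CN^{-1/8}$ for all large $t$.
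\end{prop}

\begin{proof}
Since $\zeta\le2-\varepsilon$, we have $k\le\lceil2M/\varepsilon\rceil$, so $k$ and $1/\nu$ are $O(1)$.

\emph{Step 1: the static problem.} Let $\psi(s)=(1-s)(1-s-\zeta)$ and
\[
F=\sum_iw_i\big(\psi(w_i)-\psi(\nu)\big)=\sum_iw_i(w_i-\nu)(w_i+\nu-2+\zeta),\qquad\Delta=\sum_iw_i(w_i-\nu)^2.
\]
For fixed $w$ and $\nu$, $F$ is affine in $\zeta$, and it equals $\Delta$ at $2-2\nu$. By Lemma \ref{lem_B} it is nonnegative at $\zeta_k$, and also at $\zeta_{k-1}$ if $k>M$. The actual $\zeta$ lies between $2-2\nu$ and one of these thresholds. That threshold is at distance at most $1$ from $2-2\nu$ and at least $\varepsilon$ from $\zeta$. Hence
\begin{equation}\label{F}
F\ge\varepsilon\Delta.
\end{equation}
The set $K'=\{i:w_i>\nu/2\}$ has at most $2k$ elements, and
\[
\sum_{i\notin K'}w_i\le4\Delta/\nu^2,\qquad\sum_{i\in K'}(w_i-\nu)^2\le2\Delta/\nu.
\]
As $\Delta\le M$, we get $\|w-\nu\one_{K'}\|_1\le C\sqrt\Delta$. This distance is at least $\nu\big||K'|-k\big|$, so adding or removing agents to reach size $k$ at most doubles it. Thus
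\begin{equation}\label{dist}
\min_{|K|=k}\|w-\nu\one_K\|_1\le C\sqrt\Delta.
\end{equation}

\emph{Step 2: the optimal cost.} Let $W(v)$ be the value of $R$ for an optimal control. It is homogeneous of degree $2$, and invariant under permutations of the agents and orthogonal maps of $\mathbb{R}^d$. By \eqref{pert}, $|W(v)-W(v')|\le C\|v-v'\|_\infty$ whenever $v,v'\in\Omega$ have the same mean, of norm $1$.

For a unit vector $n$ and $|K|=k$, the state $v_i^*=(1+\mu-\nu(\one_K)_i)\,n$ lies in $\Omega$ and has mean $n$. The number $\omega^*=W(v^*)$ depends on neither $n$ nor $K$. Setting $\omega(t)=W(v(t))/m(t)^2$, we deduce from \eqref{profile} and \eqref{dist} that for large $t$,
\begin{equation}\label{omega}
|\omega-\omega^*|\le C(\sqrt\Delta+1/N).
\end{equation}
For any full-strength control in $\Omega$, \eqref{inOmega} gives $\dot m/m=-\mu+O(N^{-2})$, and $\ell=O(m^2)$. In particular $\omega^*=O(N)$. Now apply the constant control $\nu\one_K$ to $v^*$. By \eqref{edot}, the resulting trajectory satisfies \eqref{profile} for all $t\ge0$, with $w\equiv\nu\one_K$. Along it, $\ell=m^2(M\psi(\nu)+O(1/N))$ and $\int_0^\infty m^2dt=(1+O(1/N))/(2\mu)$. Therefore
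\begin{equation}\label{omegastar}
2\mu\omega^*\le M\psi(\nu)+C/N.
\end{equation}

\emph{Step 3: a Lyapunov function.} Along the optimal trajectory, $\frac d{dt}W(v(t))=-\ell$. By \eqref{profile}, \eqref{omega} and \eqref{omegastar}, for large $t$,
\[
\dot\omega=-\frac\ell{m^2}-2\frac{\dot m}m\,\omega\le-\sum_i\alpha_i\psi(w_i)+M\psi(\nu)+C/N.
\]
Define
\[
G=\omega-\omega^*+\sum_i\int_0^{w_i}\psi(s)\,ds-k\int_0^\nu\psi(s)\,ds.
\]
Using $\dot w=\alpha-w$ and \eqref{F}--\eqref{omega}, we find a constant $C_1=C_1(M,\varepsilon)$ such that for large $t$,
\[
\dot G\le-\varepsilon\Delta+C_1/N,\qquad|G|\le C_1(\sqrt\Delta+1/N).
\]
Let $\Delta_0=2C_1/(\varepsilon N)$. Where $\Delta>\Delta_0$, we have $\dot G\le-\varepsilon\Delta/2$. Since $G$ is bounded, there are arbitrarily large times at which $\Delta\le\Delta_0$. After one such time, each maximal interval $]t_1,t_2[$ on which $\Delta>\Delta_0$ is bounded, and $\Delta=\Delta_0$ at its ends. So
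\[
\frac\varepsilon2\int_{t_1}^{t_2}\Delta\,dt\le G(t_1)-G(t_2)\le CN^{-1/2}.
\]
Because $\|\dot w\|_1\le2M$, we have $|\dot\Delta|\le C$. Hence $\Delta^2\le\Delta_0^2+C\int_{t_1}^{t_2}\Delta\,dt\le CN^{-1/2}$ on the interval.

Thus $\Delta\le CN^{-1/4}$ for all large $t$, and \eqref{dist} gives the stated bound for some set $K(t)$. Distinct points $\nu\one_K$ are at distance at least $2\nu$ and $w$ is continuous, so $K(t)$ is constant.
\end{proof}

\subsection{Optimal control in large groups}

\begin{theorem}[Leadership cascade]\label{th_cascade}
For every integer $M\ge1$ and every $\varepsilon\in\,]0,1[$ there exist $N_0$ and $C$ with the following property. Let $N\ge N_0$, assume Hypotheses \ref{H3} and \ref{H4}, and let $\alpha$ be any optimal control for Problem \ref{P2}.
\begin{itemize}
\item[(i)] If $\zeta<2$, let $k=\min\{l\ge M:\zeta<\zeta_l\}$. There is a set $K$ of $k$ agents such that, almost everywhere after a finite time, $\sum_{i\in K}\alpha_i=M$ and $\alpha_j=0$ for $j\notin K$. Each $i\in K$ satisfies
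\[
\limsup_{t\to\infty}\Big|\frac1t\int_0^t\alpha_i\,ds-\frac Mk\Big|\le CN^{-1/8}<\frac Mk.
\]
\item[(ii)] If $\zeta<2$ and $d=1$, then $\alpha=\frac Mk\one_K$ almost everywhere after a finite time.
\item[(iii)] If $\zeta>2$ and $d=1$, then $\alpha_i=M/N$ for all $i$, almost everywhere after a finite time.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem_pert} we may assume that the trajectory starts in $\Omega$. All statements below concern large times.

\emph{(i)} Take $K$ and $\nu$ from Proposition \ref{prop_turn}. The bound on the averages follows from $\alpha=w+\dot w$. Let $i\in K$ and $j\notin K$. By \eqref{profile}, up to $O(N^{-1/8}m)$ we have $X=-\nu\bar v$ and $D=(2\zeta-4+3\nu)\bar v$. Moreover
\[
\zeta+\varepsilon\le\zeta_k=2-\nu-\frac k{k+1}\nu\le2-\frac32\nu.
\]
So $\ip XD\ge\varepsilon\nu m^2$, and \eqref{Ya} gives $\dot Y<Y$. Since $Y$ is bounded, $e^{-t}Y$ decreases strictly to $0$, and hence $Y>0$. By \eqref{PMP}, $\alpha_j>0$ would force $\alpha_i=1$ for all $i\in K$. As $k\ge M$, this would violate $\|\alpha\|_1\le M$. So $\alpha_j=0$, and the whole control is spent on $K$.

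\emph{(ii) and (iii)} We may assume $\bar v>0$. If $k=M$, then (ii) follows from (i), so let $k>M$. In case (iii), let $K$ be the set of all agents and $\nu=M/N$. In both cases $0<\nu<1$ and $\sum_{i\in K}\alpha_i=\nu|K|$.

We first check that $D\ge\frac\varepsilon4(1+\zeta)m$ for all $i,j\in K$. In case (ii), $D=(2\zeta-4+6\nu+O(N^{-1/8}))m$ and
\[
\zeta-\varepsilon\ge\zeta_{k-1}=2-\nu-\frac k{k-1}\nu\ge2-3\nu,
\]
so $D\ge\varepsilon m$. In case (iii), \eqref{profile} gives $D\ge(2\zeta-4-C/N)m$, and $2\zeta-4\ge\frac\varepsilon2(1+\zeta)$.

Thus $D$ dominates the error term in \eqref{Yb}, and for $i,j\in K$,
\[
\dot Y=c_1(t)Y-c_2(t)X,\qquad\tfrac12\le c_1\le2,\qquad c_2>0.
\]
By \eqref{PMP}, $(\alpha_i-\alpha_j)Y\ge0$. Since $g_i>0$, \eqref{Xdot} yields
\begin{equation}\label{XY}
\frac d{dt}(XY)\le(c_1-1-b\beta_j)\,XY-c_2X^2.
\end{equation}
If $XY$ were negative at some time, it would stay negative, and $|Y|$ would grow at least like $e^{t/2}$. This is impossible, so $XY\ge0$. If $XY=0$ at some time, \eqref{XY} then forces $X=0$ from that time on. Two consequences follow. Members of $K$ that meet stay together, and have equal controls by \eqref{Xdot}. Also, $v_i>v_j$ implies $\sigma_i>\sigma_j$.

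Suppose that the members of $K$ do not all meet in finite time. After finitely many mergers their order is fixed. Choose $i,j\in K$ with the largest and the smallest velocity, so that $X>0$ forever. By \eqref{PMP}, $\alpha_i\ge\nu\ge\alpha_j$, and either $\alpha_i=1$ or $\alpha_j=0$. So $\alpha_i-\alpha_j\ge\min(\nu,1-\nu)$. Since $g_i\ge m/2$, \eqref{Xdot} gives
\[
\frac d{dt}(e^tX)\le-\tfrac12\min(\nu,1-\nu)\,e^tm.
\]
The function $e^tm$ is increasing, so $X$ reaches $0$, a contradiction. Hence all members of $K$ meet in finite time, after which each has control $\nu$.
\end{proof}

\begin{remark}
Theorem \ref{th_cascade} applies to a flock of identical agents in consensus at a wrong velocity. For $\zeta<2$, every optimal control then breaks the symmetry between the agents. For instance, with $M=1$ and $a=1+1/N$, a large flock ends up with exactly two leaders, each devoting half of its effort to the target.
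\end{remark}

\begin{remark}
Unlike Theorem \ref{th_perm}, Theorem \ref{th_cascade} describes neither the initial phase of the control nor the identity of the members of $K$. We have not determined the behavior at the thresholds, or the counterparts of (ii) and (iii) for non-collinear data.
\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_pert}]
Let $\Lambda=\|v\|_\infty/m$. By \eqref{dyn}, $\frac d{dt}\|v\|_\infty\le-\|v\|_\infty+am$ and $|\dot{\bar v}|\le\mu(a+b\Lambda)m$. As long as $\Lambda\le N+1$, we therefore have $|\dot{\bar v}|\le Cm/N$, so $m$ does not vanish, and $\dot\Lambda\le-\frac34\Lambda+\frac54$. The right-hand side is at most $-\frac14$ when $\Lambda\ge2$. Hypothesis \ref{H3} says that $\Lambda(0)\le N$, so the first two assertions follow.

Let $v(0)\in\Omega$. By scaling, assume $m(0)=1$. By \eqref{inOmega}, $\frac d{dt}m^2\le-\|\alpha\|_1m^2/N$. So for every control,
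\begin{equation}\label{A1}
m\le1,\qquad\int_0^\infty\|\alpha\|_1m^2dt\le N.
\end{equation}
The integral of the second term of $\ell$ is thus at most $C(1+\zeta)N$ in absolute value, for every control. The first term vanishes for $\alpha_i\equiv\mu$. Hence an optimal control satisfies
\begin{equation}\label{A2}
\int_0^\infty\frac a{b\mu}(M-\|\alpha\|_1)\,m^2dt\le C(1+\zeta)N.
\end{equation}

Let $h(t)$ solve \eqref{dyn} with the same control, and write $H=[h(0)]$. The numbers $y_i=\ip{v_i}{\bar v(0)}$ form a scalar solution starting in $\Omega$ with $\bar y(0)=1$. So $0<\bar y\le m$ and $|y_i|\le2\bar y$. Put $\lambda=\bar h/\bar y$ and $f_i=h_i-y_i\lambda$. Then $\sum_if_i=0$, and \eqref{dyn} gives
\[
\dot f_i=-(1+b\beta_i)f_i-y_i\dot\lambda,\qquad\bar y\,\dot\lambda=\frac bN\sum_i\alpha_if_i.
\]
It follows that $|\dot\lambda|\le b\mu\|f\|_\infty/\bar y$ and $\frac d{dt}\|f\|_\infty\le-(1-2b\mu)\|f\|_\infty$. Since $\dot{\bar y}/\bar y=O(1/N)$, we get $\|f\|_\infty/\bar y\le CHe^{-t/2}$. Then $|\lambda|\le|\bar h(0)|+Cb\mu H\le CH/N$. Therefore
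\[
|\bar h|\le\frac{CH}N\,m,\qquad\|h\|_\infty\le CH\Big(\frac1N+e^{-t/2}\Big)m.
\]
As $\int_0^\infty m^2dt<\infty$, the quadratic forms $J(\cdot,\alpha)$ and $R(\cdot,\alpha)$ are finite. When $v$ is replaced by $v+h$, the running cost $\ell$ changes by at most
\[
CH(1+H)\Big(\frac1N\,\frac a{b\mu}(M-\|\alpha\|_1)+(1+\zeta)\Big(\frac1N+e^{-t/2}\Big)\|\alpha\|_1\Big)m^2.
\]
By \eqref{A1} and \eqref{A2}, the integral of this quantity is at most $C(1+\zeta)H(1+H)$, which is \eqref{pert}.
\end{proof}

\end{document}
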